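# LIMIT CYCLES IN LAW FOR THE BAYESIAN IPF ALGORITHM

Claude

*Autonomous unpublished manuscript*

The Bayesian IPF algorithm fits in turn random marginal tables with prescribed means. For $2\times2\times2$ tables it is known to approach a limit cycle in law when no joint table has these means as marginals. We study it in an arbitrary finite hierarchical model, with positive compatible means and a positive initial table. Its laws always approach the set of mixtures of finitely many cycles, at most one for each face of the marginal cone. A single cycle is selected when the means lie just outside the cone, near a positive point in the relative interior of a facet. For binary cycle models this holds for all unsolvable data, and if the one-dimensional marginals are uniform the limit is given by a Lauricella function. In general, however, a limit cycle in law need not exist: we construct a counterexample with five variables.

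*Keywords:* contingency tables, marginal problem, Gibbs sampler, improper target

*AMS Subject Classification:* 62H17, 60J05, 65C40

## 1. INTRODUCTION

Iterative Proportional Fitting (IPF) looks for a contingency table with prescribed marginals by imposing them one after the other. Its Bayesian version (BIPF) makes the same rescalings, but replaces each prescribed entry by a fresh gamma variable with that mean [14], [15]. If the marginal problem has a positive solution, the BIPF is a block Gibbs sampler for the conjugate law [6] of a hierarchical log-linear model. Otherwise its target is improper. Every step can still be performed, and the output of such a sampler can look entirely regular [9].

Asci and Piccioni [3] examined the IPF for three binary variables, each pair of which is required to agree with probability $2\varepsilon$. The problem becomes unsolvable below $\varepsilon=\frac16$. Two cells then vanish in the limit, the initial table is forgotten, and a cycle of period three appears. In [4] they proved that in the $2\times2\times2$ model the BIPF with unsolvable data is attracted by a limit cycle in law. Related random continued fractions lead to the beta-hypergeometric distributions of [2] and [10]. The deterministic algorithm with two marginals is also known to have at most two accumulation points [8]. We know of no analogue of [4] for larger models.

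Here we ask whether the picture of [3] and [4] holds in every hierarchical model. Much of it does. The laws of the BIPF are always close to a mixture of finitely many cycles, and the bifurcation of [3] takes place across every facet of the marginal cone that contains positive marginals. For binary variables on a polygon the picture holds globally. In the symmetric case a duality then gives the limit explicitly, for polygons of any length. But the general answer is negative: the weights of the mixture can oscillate forever, even though the marginals are positive and compatible.

Section 2 contains the statements. Each of the four sections after it proves one theorem.

## 2. THE RESULTS

Let $X$ be a finite product set of cells and let $C_1,\dots,C_r$ be sets of variables. Fixing the variables in $C_i$ partitions $X$ into *blocks*. Call this partition $\mathcal B_i$, and let $\mathcal B$ be the disjoint union of the $\mathcal B_i$. For $m\in\mathbb R^X$ put
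$$m(B)=\sum_{x\in B}m(x),\qquad Am=(m(B))_{B\in\mathcal B}.$$

The prescribed marginals form a vector $s\in\mathbb R^{\mathcal B}$. **Throughout, $s$ is positive and compatible**, that is, its tables over $C_i$ and $C_j$ have the same marginal over $C_i\cap C_j$. Compatibility gives a *signed* table $w$ with $Aw=s$. Indeed, for each nonempty $J\subseteq\{1,\dots,r\}$, spread the marginal over $\bigcap_{j\in J}C_j$ uniformly on $X$, and add these tables with signs $(-1)^{|J|+1}$. The marginal problem is *solvable* if $s$ belongs to the cone $\mathcal K=A\mathbb R_+^X$.

The BIPF starts from a positive table $m_0=q$. For $n\equiv i \pmod r$ it sets
$$m_n(x)=m_{n-1}(x)\frac{G_{n,B}}{m_{n-1}(B)},\qquad x\in B\in\mathcal B_i, \tag{1}$$
where the $G_{n,B}$ are independent gamma variables with shape $s_B$ and scale 1. A *sweep* consists of the steps $1,\dots,r$. We write $\mu_n$ for the law of $m_n$. Convergence of laws is weak convergence.

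A set $F\subseteq X$ is *facial* if there is $\xi\in\mathbb R^{\mathcal B}$ such that $A^T\xi$ is zero on $F$ and negative elsewhere. The faces of $\mathcal K$ are the cones $\mathcal K_F=A\mathbb R_+^F$ with $F$ facial. The relative interior of $\mathcal K_F$ consists of the vectors $Au$ with $u\ge0$ of support exactly $F$. Call a facial set *admissible* if it meets every block, and put
$$\mathcal M_F=\{1_F\,q\,e^{A^T\theta}:\theta\in\mathbb R^{\mathcal B}\},\qquad \mathcal S=\bigcup_{F\text{ admissible}}\mathcal M_F .$$
The steps (1) are defined on $\mathcal S$ and preserve each $\mathcal M_F$. A *cycle* is a sequence of probability laws $\nu_0,\nu_1,\dots,\nu_r=\nu_0$ on $\mathcal S$ such that step $i$ takes $\nu_{i-1}$ to $\nu_i$.

If $s=Au$, where $u\geq0$ has facial support $F$, the *conjugate law on $F$* has density proportional to
$$\prod_{x\in F}m(x)^{u(x)}e^{-m(x)} \tag{2}$$
with respect to Lebesgue measure on the affine space $\log\mathcal M_F\subseteq\mathbb R^F$. The case of a proper target is known [14].

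**Proposition 1.** If the marginal problem has a positive solution, then $\mu_n$ converges to the conjugate law on $X$.

Our first result makes no assumption about solvability.

**Theorem 2.** For each admissible $F$ there is at most one cycle $\nu^F$ carried by $\mathcal M_F$, and every cycle is a mixture of these. Moreover $\|\mu_{n+r}-\mu_n\|_{TV}=O(n^{-1/2})$, and there are probability weights $c_F(k)$ such that
$$\int f\,d\mu_{rk+i}-\sum_Fc_F(k)\int f\,d\nu_i^F\longrightarrow0\qquad(k\to\infty)$$
for $i=0,\dots,r-1$ and every bounded continuous $f$ on $\mathcal S$.

We say that the algorithm *selects $F$* if $\nu^F$ exists and $\mu_{rk+i}\to\nu_i^F$ for every $i$.

**Theorem 3.** (a) The whole sequence $\mu_n$ converges if and only if the marginal problem is solvable. The limit is the conjugate law on the facial set $F$ for which $s$ lies in the relative interior of $\mathcal K_F$.

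(b) Let $t$ be a positive vector in the relative interior of a facet $\mathcal K_F$. For every compatible $s\notin\mathcal K$ in a neighborhood of $t$, which does not depend on $q$, the algorithm selects $F$. The laws $\nu^F_i$ are not all equal. For $x\notin F$, $k^{-1}\log m_{rk}(x)$ converges almost surely to a negative constant.

The *binary cycle model* has $X=\{-1,1\}^r$, $r\ge3$, and $C_i=\{i,i+1\}$, with indices modulo $r$. Let $\sigma\in\{-1,1\}^r$ have product $-1$. Say that edge $i$ is *broken* if $x_ix_{i+1}\ne\sigma_i$. Thus two of the four blocks of $\mathcal B_i$ are broken. The number $k_\sigma(x)$ of broken edges of a cell is odd, so solvability requires
$$\sum_{B\text{ broken}}s_B\ \ge\ 2N, \tag{3}$$
where $2N$ is the common total of the prescribed tables. Put $F_\sigma=\{x:k_\sigma(x)=1\}$. This set consists of the $2r$ cells $x^{j,\pm}$, where $j$ is the broken edge and $\pm$ is the sign of the first variable.

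**Theorem 4.** Suppose that the marginal problem for a binary cycle model is unsolvable.

(a) Inequality (3) fails for exactly one $\sigma$, and the algorithm selects $F_\sigma$. The limit cycle does not depend on $q$. The entries outside $F_\sigma$ tend to zero exponentially fast, almost surely.

(b) Suppose also that the one-dimensional marginals are uniform. Let $a_i$ be the value of $s$ on each broken block of $\mathcal B_i$, and put $\delta=N-\sum_ia_i>0$. Under $\lim_k\mu_{rk}$, the vectors $(m(x^{j,+}))_{j\le r}$ and $(m(x^{j,-}))_{j\le r}$ are independent. Each has density on $(0,\infty)^r$ proportional to
$$\prod_{j=1}^ry_j^{a_j-1}e^{-y_j}\cdot E\Big[\Big(\sum_{1\le j<k\le r}y_jZ_k\Big)^{\delta}\Big], \tag{4}$$
where the $Z_k$ are independent gamma variables with shapes $a_k$.

With $Y_j=y_1+\dots+y_j$, the expectation in (4) is a constant multiple of
$$Y_{r-1}^{\delta}\,F_D\Big(-\delta;\,a_2,\dots,a_{r-1};\,a_2+\dots+a_r;\,1-\frac{Y_1}{Y_{r-1}},\dots,1-\frac{Y_{r-2}}{Y_{r-1}}\Big),$$
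by the Dirichlet integral for Lauricella's function $F_D$. For $r=3$ the ratio $y_2/(y_1+y_2)$ is beta-hypergeometric in the sense of [2], [10]. The marginals of [3], multiplied by $2N$, give $a_i=2N\varepsilon$ and $\delta=N(1-6\varepsilon)$. Formula (4) resembles the two-layer stationary measures of [5], although its proof does not use them.

The last theorem shows that the weights in Theorem 2 need not converge.

**Theorem 5.** Consider $2\times13\times10\times10\times13$ tables, with variables $0,\dots,4$, and the sets
$$\{1,2,3,4\},\quad\{0,1\},\quad\{0,2\},\quad\{0,3\},\quad\{0,4\}.$$
There are positive compatible marginals and a positive initial table for which none of the five sequences $(\mu_{5k+i})_k$ converges.

We do not decide whether such behavior occurs for three-way tables, or arbitrarily close to a face of codimension at least two.

## 3. PROOF OF THEOREM 2

We write $P$ for the kernel of one sweep and $E_m$ for expectation when $m_0=m\in\mathcal S$. The letter $C$ denotes constants that do not depend on the initial table.

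The set $\mathcal S$ is the closure of $\mathcal M_X$ in $\{m\ge0:Am>0\}$. One inclusion follows by moving $\theta$ along the vector $\xi$ that defines a facial set. Conversely, let $qe^{A^T\theta^l}\to m$, and let $F$ be the support of $m$. Since $A^T\theta^l$ converges on $F$, we can write $\theta^l$ as a convergent sequence plus vectors $\xi^l$ with $A^T\xi^l=0$ on $F$. Then $A^T\xi^l\to-\infty$ off $F$, so $F$ is facial and $m\in\mathcal M_F$.

Consequently the function
$$W(m)=\max_B|\log m(B)|$$
has compact sublevel sets in $\mathcal S$. The kernels of the steps (1) preserve bounded continuous functions on $\mathcal S$.

A block fitted at time $k$ has mass $G_{k,B}$. A later step $l$ multiplies each cell by at least $\min_BG_{l,B}/\sum_BG_{l-1,B}$, and the total mass at time $n$ is $\sum_BG_{n,B}$. Hence
$$W(m_n)\le C\Big(1+\sum_{k=n-r+1}^n\sum_B|\log G_{k,B}|\Big),\qquad n\ge r. \tag{5}$$
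For $n<r$ the same bound holds with the sum starting at $k=1$ and with $CW(m_0)$ added. After one sweep, therefore, the laws are tight and all moments of $W$ are bounded, uniformly in time and in the initial table.

Let $\theta_n\in\mathbb R^{\mathcal B}$ record the sums of the logarithms of the multipliers used up to time $n$. Then
$$m_n=m_0e^{A^T\theta_n},\qquad \|\theta_n-\theta_{n-1}\|_\infty\le W(m_{n-1})+W(m_n). \tag{6}$$
In the first sweep,
$$\theta_r(B)=\log G_{i,B}-\log m_{i-1}(B),\qquad B\in\mathcal B_i. \tag{7}$$
This is a triangular change of variables with Jacobian one. So $\theta_r$ has a strictly positive density, jointly continuous in its argument and in $m_0$.

It follows that the laws $P(m,\cdot)$, $m\in\mathcal M_F$, are all equivalent. Distinct ergodic invariant laws are mutually singular, so $\mathcal M_F$ carries at most one invariant law. The invariant sets $\mathcal M_F$ partition $\mathcal S$, which proves the first assertion.

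For the second we use a quantitative form of the zero-two law [12]. By (5), choose a compact set which is entered after one sweep with probability at least $\frac12$, from every table. For initial tables in this set, the densities of $\theta_r$ and $\theta_{2r}$ are bounded below on the unit cube. Thus there is a kernel $Q$, of constant mass $\epsilon>0$, with $Q\le P^2$ and $Q\le P^3$.

Make $J=\lfloor k/3\rfloor$ successive jumps from $q$. For each jump choose a duration $d\in\{2,3\}$ by a fair coin, and move according to $P^d=Q+(P^d-Q)$. Mark the jump if the component $Q$ is used. Let $T\le k$ be the total duration and $Z$ the final table. Then
$$\mu_{rk}=E\,P^{k-T}(Z,\cdot),\qquad \mu_{r(k+1)}=E\,P^{k-(T-1)}(Z,\cdot).$$

Condition on the visited tables, the marks, and the durations of the unmarked jumps. If there are $L$ marks, $T$ is then a constant plus a binomial $(L,\frac12)$ variable. The conditional laws of $T$ and $T-1$ are at total variation distance at most $C(1+L)^{-1/2}$. Since $L$ is binomial $(J,\epsilon)$, we obtain
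$$\|\mu_{r(k+1)}-\mu_{rk}\|_{TV}\le Ck^{-1/2}.$$
Further steps do not increase this distance.

Every limit point of the tight sequence $\mu_{rk}$ is therefore $P$-invariant. Choose $c_F(k)$ to give a mixture of the $\nu_0^F$ nearest to $\mu_{rk}$ in the Prokhorov metric. The last assertion follows by passing to convergent subsequences. $\square$

## 4. PROOF OF THEOREM 3

Put $\bar\theta(m)=E_m\theta_r$. By (5) and (6), this function is continuous and $|\bar\theta|\le C(1+W)$. If $\nu^F$ exists, define its *velocity*
$$v^F=\int\bar\theta\,d\nu_0^F .$$
Up to an additive constant, $\langle s,\theta_n\rangle$ is the general form of the function $\log\Lambda$ used in [3]. It is not monotone along the BIPF, but its mean increase controls the entropy produced by a cycle.

**Lemma 6.** If $\nu^F$ exists, then $A^Tv^F=0$ on $F$. The mean $\bar m$ of $\nu_0^F$ has support $F$, and
$$|s-A\bar m|^2\le C\langle s,v^F\rangle,\qquad |v^F|\le C. \tag{8}$$
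The constant is independent of $q$ and locally bounded in $s$.

*Proof.* Write $\nu=\nu^F$ and start the chain from $\nu_0$. For $x\in F$, the variable $(A^T\theta_r)(x)=\log m_r(x)-\log m_0(x)$ is an integrable difference of two finite variables with the same law. Truncating both variables shows that its mean is zero. The bound on $|v^F|$ follows from (5).

Now fix $m_0=m\in\mathcal M_F$ and put
$$\pi(\theta)=\exp\Big(\langle s,\theta\rangle-\sum_xm(x)e^{(A^T\theta)(x)}\Big).$$
A step keeps some coordinates $\theta'$ of $\theta$ and draws the others, $\theta''$, from the proper conditional density $\pi(\theta''\mid\theta')$.

Let $\lambda_n$ be the law of $\theta_n$ and $h_n$ its differential entropy. By (7), $h_r$ is finite and independent of $m$. If a vector has finite entropy and finite first moments, so do its subvectors. Since $h_n$ is the entropy of $\theta'$ plus the entropies of the new log-gamma variables, every $h_n$ with $n\ge r$ is finite.

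For $n>r$ the laws $\lambda_{n-1}$ and $\lambda_n$ have the same $\theta'$-marginal. With $D$ denoting Kullback–Leibler divergence and $h(\cdot\mid\cdot)$ conditional entropy, we have
$$D(\lambda_{n-1}\|\lambda_n)=-h(\theta''_{n-1}\mid\theta')-E_m\log\pi(\theta''_{n-1}\mid\theta'),$$
$$0=-h(\theta''_{n}\mid\theta')-E_m\log\pi(\theta''_{n}\mid\theta').$$
Subtract, and use that the expected total mass is the same after every step:
$$D(\lambda_{n-1}\|\lambda_n)=h_n-h_{n-1}+E_m\langle s,\theta_n-\theta_{n-1}\rangle. \tag{9}$$

By data processing and convexity, the $\nu_0$-average over $m$ of the left side is at least $D(\nu_{i-1}\|\nu_i)$, where $n\equiv i$. Also $E_m|\theta_{rk}|\le C(k+W(m))$, whence $h_{rk}\le C+C\log(k+W(m))$. Sum (9) over $r<n\le rk$, average over $m$, divide by $k-1$, and let $k\to\infty$. This gives
$$\sum_{i=1}^rD(\nu_{i-1}\|\nu_i)\le\langle s,v^F\rangle. \tag{10}$$

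Finally take $f(m)=m(B)$, with $B\in\mathcal B_j$. Its mean under $\nu_j$ is $s_B$. Its second moment under each $\nu_i$ is bounded, since the total mass is gamma distributed. Cauchy–Schwarz and the inequality $\int(\sqrt{d\alpha}-\sqrt{d\beta})^2\le D(\alpha\|\beta)$ give
$$\Big|\int f\,d\nu_i-\int f\,d\nu_{i-1}\Big|^2\le C\,D(\nu_{i-1}\|\nu_i).$$
Together with (10), this proves (8). $\square$

The next lemma uses the averaged Lyapunov functions familiar from random walks in orthants [7] and stochastic persistence [16]. Theorem 2 lets us obtain convergence of the laws themselves, without time averaging.

**Lemma 7.** Let $F$ be admissible, let $u\ge0$ have support $F$, and put $t=Au$. Suppose that $\langle t,v^H\rangle>0$ for every $H\ne F$ for which $\nu^H$ exists. Then the algorithm selects $F$, and $\theta_{rk}/k\to v^F$ almost surely.

*Proof.* Define
$$V(m)=-\sum_{x\in F}u(x)\log m(x),\qquad g=\langle t,\bar\theta\rangle,\qquad U=V-g.$$
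The function $U:\mathcal S\to(-\infty,\infty]$ is continuous, and it is finite exactly on the $\mathcal M_H$ with $H\supseteq F$. On $\mathcal M_X$ we have $PV=U$, and so
$$P^lU=U-\sum_{k=1}^lP^kg,\qquad U(m_r)-U(m_0)=-\langle t,\theta_r-\bar\theta(m_0)\rangle-g(m_r).$$

The logarithm of a sum of exponentials is 1-Lipschitz in the maximum norm. By (7), $\theta_r$ is thus a Lipschitz function of the $\log G_{i,B}$, uniformly in $m_0$. Hence all moments of $\theta_r-\bar\theta(m_0)$ are bounded uniformly in $m_0$. By (5), the same holds for $U(m_r)-U(m_0)$.

We claim that, for some integer $l$,
$$P^lU(m)\le U(m)-1\quad\text{whenever } m\in\mathcal M_X,\ U(m)\ge l^2. \tag{11}$$
Otherwise choose a counterexample $m^l$ for each $l$, and put $\rho_l=l^{-1}\sum_{k=1}^lP^k(m^l,\cdot)$. These laws are tight, and any limit point $\rho$ is invariant. Since $\int g\,d\rho_l<1/l$, uniform integrability gives $\int g\,d\rho\le0$.

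On the other hand, the expected absolute change of $U$ in at most $l$ sweeps is $O(l)$. So $U\to\infty$ in $\rho_l$-probability, and $\rho$ is carried by $\{U=\infty\}$. It is therefore a mixture of laws $\nu_0^H$ with $H\ne F$, which gives $\int g\,d\rho>0$. This contradiction proves (11).

We now use the following case of [13, Theorem 1]. Suppose that a real process has a fixed initial value, that its increments have uniformly bounded conditional fourth moments, and that its conditional drift is at most $-1$ above a fixed level. Then the expectations of its positive parts are bounded.

Applied to $(U(m_{rlk}))_k$, this gives $\sup_kEU(m_{rk})^+<\infty$, the intermediate sweeps being covered by the bound on the increments. By Theorem 2, each limit point of $\mu_{rk}$ is then a mixture of laws $\nu_0^H$ with $H\supseteq F$. For such $H$, Lemma 6 gives $\langle t,v^H\rangle=0$, so $H=F$. Thus the algorithm selects $F$.

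For the last assertion consider the empirical laws of $m_r,\dots,m_{rk}$. By (5) and the strong law, their integrals of $W^2$ are almost surely bounded, so they are tight. The martingale strong law, applied to a countable dense family of compactly supported continuous functions, shows that their limit points are invariant. It also gives
$$\theta_{rk}=\sum_{j<k}\bar\theta(m_{rj})+o(k).$$
But $\langle t,\theta_{rk}\rangle=V(q)-V(m_{rk})\le V(q)+|u|_1W(m_{rk})=o(k)$. Every limit point $\rho$ therefore satisfies $\int g\,d\rho\le0$, and must be $\nu_0^F$. Hence $\theta_{rk}/k\to v^F$. $\square$

**Proof of (a).** If $\mu_n$ converges, the mean tables converge by uniform integrability. Their limit solves the marginal problem, because $Em_n(B)=s_B$ whenever $B$ has just been fitted.

Conversely, let $s=Au$ lie in the relative interior of $\mathcal K_F$, with $u$ of support $F$. The set $F$ is admissible because $s>0$. If $\nu^H$ exists and $\langle s,v^H\rangle\le0$, then (8) puts $s$ in the relative interior of $\mathcal K_H$, so $H=F$. Lemma 7 applies with $t=s$.

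Under (2), given the proportions within the blocks of $\mathcal B_i$, the block masses are independent gamma variables with shapes $u(B)=s_B$. So (2) is invariant under every step, and it equals every $\nu_i^F$.

**Proof of (b).** Let $s\notin\mathcal K$, and recall that $s=Aw$ for a signed table $w$. We record two consequences of Lemma 6.

First, $\nu^X$ does not exist. Otherwise $\langle s,v^X\rangle=\langle w,A^Tv^X\rangle=0$, and (8) would give $s\in\mathcal K$.

Second, suppose that $\mathcal K_H$ is a facet, defined by $\xi$, and that $\nu^H$ exists. The vectors in the range of $A^T$ which vanish on $H$ form a line. So there is a number $\gamma$ with
$$A^Tv^H=\gamma A^T\xi,\qquad \gamma\langle s,\xi\rangle=\langle s,v^H\rangle>0. \tag{12}$$

Now the point $t$ has positive distance from every face $\mathcal K_H$ with $H\ne F,X$. For $s$ near $t$, (8) gives
$$\langle t,v^H\rangle\ge C^{-1}\operatorname{dist}(s,\mathcal K_H)^2-C|s-t|>0$$
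whenever $\nu^H$ exists, uniformly in $q$. By Lemma 7 the algorithm selects $F$. By (a), the laws $\nu_i^F$ are not all equal.

Near $t$, the only facet inequality which $s$ can violate is that of $\mathcal K_F$. Hence $\gamma>0$ in (12) for $H=F$. For $x\notin F$ we conclude that $k^{-1}\log m_{rk}(x)\to\gamma(A^T\xi)(x)<0$ almost surely. $\square$

## 5. PROOF OF THEOREM 4

**Proof of (a).** We use the known description of the cone [1]. It has dimension $2r+1$, and within the space of compatible marginals its facets are given by the inequalities $s_B\ge0$ and the $2^{r-1}$ inequalities (3).

Let $\xi_\sigma$ equal $\frac1r-1$ on broken blocks and $\frac1r$ on the others. Then $A^T\xi_\sigma=1-k_\sigma$, and (3) reads $\langle s,\xi_\sigma\rangle\le0$.

Two distinct sign vectors $\sigma,\sigma'$ of product $-1$ differ in at least two places. At each such place their broken blocks together have mass $2N$, so
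$$\langle s,\xi_\sigma\rangle+\langle s,\xi_{\sigma'}\rangle\le0 .$$
Thus (3) fails for exactly one $\sigma$, and holds strictly for all others.

If $F_{\sigma'}$ and $F_{\sigma''}$ are distinct and intersect, then $\sigma'$ and $\sigma''$ differ in exactly two places. Every cell in the intersection has the other $r-2\ge1$ edges unbroken, so the intersection misses a block. The admissible facial sets are therefore just $X$ and the sets $F_{\sigma'}$.

We know that $X$ carries no cycle. If $H=F_{\sigma'}\neq F_\sigma$ carries one, then $\gamma<0$ in (12). So $A^Tv^H$ is nonnegative, and positive off $H$. Lemma 7 applies with $u=1_{F_\sigma}$, and (12) for $H=F_\sigma$ gives the exponential decay.

Finally, $F_\sigma$ has $2r$ cells and spans a face of dimension $2r$. Hence $\mathcal M_{F_\sigma}$ consists of all nonnegative tables with this support. It does not depend on $q$, and by uniqueness neither does its cycle.

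**Proof of (b).** By uniqueness it is enough to exhibit a cycle. Put $b_i=N-a_i$.

Before step $i$, split $F_\sigma$ into two halves according to the value of $x_i$. Index the cells of each half by their broken edge. The step acts independently on the two halves, by the following kernel $Q_i$ on $(0,\infty)^r$. It replaces $y_i$ by a gamma variable of shape $a_i$, and rescales the other coordinates so that their sum is an independent gamma variable of shape $b_i$.

Splitting next according to $x_{i+1}$ exchanges the two newly drawn $i$th coordinates, which does not change the joint law. It therefore suffices to prove that (4) is invariant under $Q_1\cdots Q_r$.

Let $\Gamma$ be the law of $Z=(Z_1,\dots,Z_r)$. Let $\omega_i$, independent of $Z$, be a ratio of independent gamma variables of shapes $a_i$ and $b_i$. Let $R_i$ be the random linear map which replaces $y_i$ by $\omega_i\sum_{j\ne i}y_j$. For a nonnegative function $\varphi$, homogeneous of degree $\delta$, put
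$$\Pi_i\varphi(y)=E\varphi(R_iy).$$

Write $(Z_j)_{j\ne i}=Sz$, where the coordinates of $z$ sum to one. Then $S$, $z$ and $Z_i$ are independent, and $S$ has shape $b_i-\delta$. Weighting the law of $S$ by $S^\delta$ changes its shape to $b_i$. Writing the $i$th coordinate last, we obtain
$$E[\varphi(Z)\mid z]=E[S^\delta\varphi(z,Z_i/S)\mid z]=E[S^\delta]\,E[\varphi(z,\omega_i)\mid z]=E[\Pi_i\varphi(Z)\mid z].$$
So the measures $\varphi\Gamma$ and $(\Pi_i\varphi)\Gamma$ have the same $z$-marginal. Under the second measure, given $z$, the variables $S$ and $Z_i$ are independent with shapes $b_i$ and $a_i$. Consequently
$$(\varphi\Gamma)Q_i=(\Pi_i\varphi)\Gamma,\qquad E\varphi(R_iZ)=E\varphi(Z). \tag{13}$$

Let $\Phi_i(y,Z)$ be the sum of $y_jZ_k$ over the pairs in which $j$ precedes $k$ in the list $i+1,\dots,r,1,\dots,i$. The index $i$ comes first in the list for $\Phi_{i-1}$ and last in that for $\Phi_i$. This gives the duality
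$$\Phi_{i-1}(R_iy,Z)=\Phi_i(y,R_iZ). \tag{14}$$
Indeed, the terms without the index $i$ agree, and on both sides the remaining terms add up to $\omega_i\sum_{j\ne i}y_j\sum_{k\ne i}Z_k$.

Put $\psi_i(y)=E[\Phi_i(y,Z)^\delta]$, which is homogeneous of degree $\delta$ and $\Gamma$-integrable. By (14) and the second identity in (13), $\Pi_i\psi_{i-1}=\psi_i$. By the first identity, $(\psi_{i-1}\Gamma)Q_i=\psi_i\Gamma$. Since $\psi_r=\psi_0$ and $\psi_0\Gamma$ is proportional to (4), the proof is complete. $\square$

## 6. PROOF OF THEOREM 5

We arrange for three log-odds to inhibit one another cyclically. They then follow an expanding spiral, as in the competition model of May and Leonard [11]. Its turns grow so quickly that the noise changes its phase only slightly, even over infinite time.

Write the cells as $(0,y)$ and $(1,y)$, with $y=(y_1,\dots,y_4)$, and call the two halves of the table *layers*. Put
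$$p(y)=\frac{m(1,y)}{m(0,y)+m(1,y)},\qquad \ell(y)=\log\frac{m(1,y)}{m(0,y)}.$$
The first step of a sweep preserves $p$ and redraws all the sums $m(0,y)+m(1,y)$. Then come four *fits*, the $i$th of which adjusts the marginal of $y_i$ in each layer. So $\ell$, observed after each sweep, is a Markov chain. Its increment at $y$ is the sum of the four log-multipliers in layer 1 minus the corresponding sum in layer 0.

**The levels.** Take sixteen labels $c_j,d_j,f_j,g_j$ ($j\in\mathbb Z_3$) and $o_1,\dots,o_4$. Form four partitions of them with the following classes, all unlisted labels being singletons.

| Partition | Classes, for $j\in\mathbb Z_3$ |
|---|---|
| 1 | $\{c_j,d_j\}$ |
| 2 | $\{d_j,f_j\}$, $\{c_j,g_j\}$ |
| 3 | $\{f_j,g_j,c_{j+1}\}$ |
| 4 | $\{c_j,g_j\}$ |

The levels of $y_i$ are the classes of partition $i$. There are $13,10,10,13$ of them. Each label is identified with the quadruple of its classes, and these sixteen quadruples are distinct.

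We attach an intended log-multiplier $v_i$ to each level of $y_i$. Fix a large $L$ and put $K=3\log L+10$. Set
$$v_1(\{g_j\})=\log L,\qquad v_2(\{d_j,f_j\})=3\log L.$$
On the classes $\{o_l\}$, choose the values so that $v_1+\dots+v_i$ equals $K$ for $i=l$ and $1$ for $i\neq l$. All other values are zero. The function $\gamma(y)=\sum_iv_i(y_i)$ vanishes at the $c_j$ and is positive at the other labels.

Every level occurs in a quadruple with $\gamma>0$. Every level also occurs in one with $\gamma<0$, because no value exceeds $K$, the function $v_1$ takes the value $1$, and $v_2,v_3,v_4$ take the value $1-K$.

Perturb the $v_i$ slightly, keeping these strict inequalities and the equations $\gamma(c_j)=0$, so that $\gamma$ vanishes nowhere else. This is possible because the $c_j$ have no level in common, so no other linear form $\gamma(y)$ in the variables $v$ is a combination of the three forms $\gamma(c_j)$.

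**A deterministic calculation.** Give the labels the weights
$$w(c_j)=\eta,\qquad w(d_j)=w(g_j)=1,\qquad w(f_j)=1/L,$$
with $\eta$ small. Consider a reference run in layer 1, involving only the labelled cells. It starts with mass $\eta/2$ at each $c_j$ and mass $w$ at every other label, and its $i$th fit multiplies by $e^{v_i}$. Let $s_i(1,\cdot)$ be its $y_i$-marginal after that fit.

Choose the weights $w(o_l)>0$ so that these four marginals have the same total. To see that this can be done, note that the contribution of the $o_l$ to the four totals is given by a matrix close to the one with $e^K$ on the diagonal and $e$ elsewhere. Its inverse takes $(1,1,1,1)$ to a positive vector, so every sufficiently large common total is attained.

Now replace the initial mass at $c_j$ by $\eta p_j$, with $p_j\in[0,1]$, and fit the marginals $s_i(1,\cdot)$ deterministically. Put $\Delta_j=\eta(p_j-\frac12)$. The next table gives the resulting changes in the log-multipliers, up to $O(\eta^2+\eta/L)$ with absolute constants. In each row, the change is minus the relative change of mass of the class before the fit.

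| Fit | Class | Orders of the reference masses | Change |
|---|---|---|---|
| 1 | $\{c_j,d_j\}$ | $\eta,\ 1$ | $-\Delta_j$ |
| 2 | $\{d_j,f_j\}$ | $1,\ 1/L$ | $\Delta_j$ |
| 2 | $\{c_j,g_j\}$ | $\eta,\ L$ | $0$ |
| 3 | $\{f_j,g_j,c_{j+1}\}$ | $L^2,\ L,\ \eta$ | $-\Delta_j$ |
| 4 | $\{c_j,g_j\}$ | $\eta,\ L$ | $\Delta_j$ |

The changes at the singleton classes are $O(\eta)$. Thus the four log-multipliers at $c_{j+1}$ have sum
$$-\Delta_{j+1}-\Delta_j+\Delta_{j+1}+O(\eta^2+\eta/L)=-\Delta_j+O(\eta^2+\eta/L),$$
and at every other $y$ they have sum $\gamma(y)+O(\eta)$. We take $L$ large, and then $\eta$ small, so that the first error is at most $\eta/40$ and all the other sums have the sign of $\gamma$.

**The marginals.** For unlabelled $y$ put $w(y)=\Omega$ if $\gamma(y)<0$, and $w(y)=1/\Omega$ if $\gamma(y)>0$. Prescribe $w$ as the marginal over $\{1,2,3,4\}$, and complete the marginal over $\{0,i\}$ by
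$$s_i(0,B)=\sum_{y:\,y_i=B}w(y)-s_i(1,B).$$
These five tables are compatible. They are positive for large $\Omega$, since every level occurs in a quadruple with $\gamma<0$.

Let $\Sigma$ be the three-dimensional cube of vectors $p$ which equal 1 where $\gamma>0$ and 0 where $\gamma<0$. For $p\in\Sigma$, every marginal entry of layer 0 is of order $\Omega$ and within $O(1)$ of its target. So its deterministic multipliers are $1+O(1/\Omega)$. Those of layer 1 converge, uniformly on $\Sigma$, to the ones just computed.

Fix $\Omega$ large, multiply all marginals by a large number $N$, and run the BIPF. Let $\beta(p)$ be the mean increment of $\ell$ in a sweep. Near $\Sigma$, each block of each fit contains a cell holding at least half of its sum $m(0,y)+m(1,y)$ after the first step. Hence the log-multipliers of the fits, and their derivatives in $p$, are bounded by a fixed polynomial in the variables $G/N$ and $N/G$, where $G$ runs over the gamma variables of the sweep.

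For large $N$ it follows that $\beta$ is Lipschitz near $\Sigma$ and, on $\Sigma$, uniformly close to the deterministic increment. We can therefore fix $N$ so that, on $\Sigma$,
$$\operatorname{sign}\beta_y=\operatorname{sign}\gamma(y)\quad(y\ne c_1,c_2,c_3),\qquad \Big|\beta_{c_{j+1}}+\eta\big(p(c_j)-\tfrac12\big)\Big|\le\frac\eta{20}. \tag{15}$$

**The trajectories.** After $k$ sweeps,
$$\ell_k=\ell_0+\sum_{l<k}\beta(p_l)+M_k,$$
where $M_k$ is a martingale. Its increments have uniformly bounded variance, as shown in the proof of Lemma 7. Apply Doob's inequality on dyadic intervals. For a suitable $C$, and for every initial table, the event
$$|M_k|\le Ck^{2/3}\quad\text{for all }k \tag{16}$$
has probability at least $0.9$. We work on this event.

Write $z_j(k)=\ell_k(c_j)$. Choose a positive initial table with $z(0)=(0,T,-T)$ and $\ell_0(y)=T\operatorname{sign}\gamma(y)$ elsewhere. Here $T$ is large, and no constant below depends on it.

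By (15), (16) and induction, there is $c>0$ such that $\ell_k(y)\operatorname{sign}\gamma(y)\ge T/2+ck$ for $y\ne c_1,c_2,c_3$. So $p_k$ approaches $\Sigma$ exponentially fast, and
$$z(k)=z(0)+\sum_{l<k}\tilde\beta(z(l))+O(k^{2/3}). \tag{17}$$
Here $\tilde\beta(z)$ consists of the three components $\beta_{c_j}$ at the point of $\Sigma$ with log-odds $z$. By (15), $\tilde\beta_{j+1}(z)$ is within $\eta/20$ of $-\frac\eta2\tanh(z_j/2)$. By the Lipschitz property, in each octant $\tilde\beta(z)$ differs from a constant vector by $O(e^{-\min_j|z_j|})$. The components of this vector have absolute values between $0.45\eta$ and $0.55\eta$.

Consider first the continuous path from $z(0)$ which moves with these constant velocities. Its coordinates change sign in turn. At the beginning $\bar\tau_n$ of its $n$th segment, with $\bar\tau_0=0$, it satisfies
$$(z_{n+1},z_{n+2},z_{n+3})=(-1)^n(0,\bar u_n,-\bar u_n'),$$
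with indices modulo 3. Along this segment $z_{n+2}$ moves toward zero and the other two coordinates move away from zero. Thus $\bar u_0=\bar u'_0=T$ and
$$\bar u_{n+1}=\bar u'_n+\alpha_n\bar u_n,\qquad \bar u'_{n+1}=\alpha_n'\bar u_n,\qquad \bar\tau_{n+1}-\bar\tau_n=\bar u_n/\kappa_n, \tag{18}$$
where $\alpha_n,\alpha'_n\in[\frac9{11},\frac{11}9]$ and $\kappa_n\in[0.45\eta,0.55\eta]$ depend only on the octant.

It follows that $\bar u_n$, $\bar u'_n$ and $\bar u_{n+1}$ are comparable. Since $\alpha_n+\alpha_n'\geq\frac{18}{11}$, the sum $\bar u_n+\bar u'_n$ grows by at least a fixed factor greater than one on each segment. Therefore
$$\bar\tau_n=O(\bar u_n),\qquad \sum_n\bar u_n^{-1/3}=O(T^{-1/3}). \tag{19}$$

For the random path, let $\tau_0=0$ and let $\tau_{n+1}$ be the first time after $\tau_n$ at which $z_{n+2}$ changes sign. Put $u_n=|z_{n+2}(\tau_n)|$ and $u'_n=|z_{n+3}(\tau_n)|$. Assume inductively that these two coordinates have the signs displayed above, that $z_{n+1}(\tau_n)=O(\bar u_n^{2/3})$, and that $u_n,u'_n,\tau_n$ are within a factor 2 of their barred counterparts.

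On the time interval $[\tau_n,\tau_n+10\bar u_n/\eta]$, both the oscillation of the error in (17) and the size of a single increment are bounded by a number $R$ of order $\bar u_n^{2/3}$. The segment has three stages.

1. As long as $|z_{n+2}|>R$, the drift of $z_{n+3}$ points away from zero, so $|z_{n+3}|\ge u'_n-R$. The drift of $(-1)^nz_{n+1}$ is then at least $0.4\eta$. After $O(R)$ sweeps this coordinate exceeds $R$ and stays above it.
2. From then until $|z_{n+2}|\le R$, all three coordinates exceed $R$ in absolute value. The drift equals the constant vector of the octant up to $O(e^{-R})$. This stage ends well within the stated time interval.
3. Now $|z_{n+1}|$ is of order $\bar u_n$. It drives $z_{n+2}$ through zero within a further $O(R)$ sweeps, with overshoot at most $R$.

Hence $u_n,u'_n,\tau_n$ satisfy (18) with additive errors $O(\bar u_n^{2/3})$. Each right side of (18) is of order $\bar u_n$, so these are relative errors $O(\bar u_n^{-1/3})$. The coefficients in (18) are nonnegative, so earlier relative errors are not amplified. By (19), the accumulated relative error is $O(T^{-1/3})$, uniformly in $n$. For large $T$ this closes the induction.

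Let $k_n$ be the integer part of $(\bar\tau_n+\bar\tau_{n+1})/2$. These times are not random. For large $T$, on the event (16), $k_n$ lies in the middle half of $[\tau_n,\tau_{n+1}]$ for every $n$. Therefore
$$z_1(k_{6n})\to+\infty,\qquad z_1(k_{6n+3})\to-\infty$$
with probability at least $0.9$. The function $p(c_1)$ is bounded and continuous on $\mathcal S$, and
$$\limsup_k\int p(c_1)\,d\mu_{5k}\ge0.9,\qquad \liminf_k\int p(c_1)\,d\mu_{5k}\le0.1 .$$
So $\mu_{5k}$ does not converge. Since the steps preserve weak convergence, neither does any of the other four sequences. $\square$
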